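# A Short Proof of the Complexity Bounds for Stochastic and Noisy Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berahas, Cao and Scheinberg bound the expected number of iterations that fixed-step gradient descent needs when its gradients come from a biased and noisy oracle. Their bounds cover general smooth functions and functions satisfying the linear Kurdyka–Łojasiewicz (KL) or the Polyak–Łojasiewicz (PL) condition. We give one proof of all these bounds, with the same hypotheses, accuracy thresholds and constants. After the standard one-step estimate, the proof consists of two chains of inequalities, which bound the expected stopping time by a Riemann sum. It uses no Wald-type inequality, drift theorem or rescaled process. The deterministic bounds follow from the same two chains.

## 1 Introduction

The classical complexity analysis of gradient descent follows a decreasing sequence of numbers, the optimality gaps. With a stochastic oracle the gaps need not decrease, and they can jump far below the target at a random time. Bounds on the expectation of that time therefore usually go through a separate result on stopped processes; see, e.g., [3, 4, 6].

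**What is this note for?** The central theorem of Berahas, Cao and Scheinberg [3] bounds this expectation for three oracle models and three classes of objectives. It is stated in their Theorems 4.16 and 4.18 and in the remark after their Lemma 4.19. Their proof establishes a Wald-type inequality and applies it three times, twice through a specially constructed piecewise function of the gap. We show that these steps can be omitted.

**What is the idea?** Count the gap as zero once the target has been reached, and let $a_k$ be its mean at iteration $k$. Then $(a_k)$ is again a decreasing sequence of numbers. It obeys the deterministic recursion, except that the $k$th decrement is multiplied by the probability $p_k$ that the run is still going. The argument that counts iterations in the deterministic case now bounds $\sum_k p_k$, which is the expected stopping time.

**Earlier work.** The one-step estimate is standard; see Ajalloeian and Stich [1, Lemma 2] and [3, Lemma 4.19]. The integral bound that we reach is also known. It is an instance of the *variable drift theorem* [2, 8, 13], whose version for monotone processes goes back to Karp, Upfal and Wigderson [9]. Combining these two results is the shortest existing route to the theorem of [3] that we know. We compare it with our proof in Section 3.2.

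The closest argument to ours is the proof for *constant* drift by Lengler and Steger [12, Theorem 1] and He and Yao [7, Theorem 3], from which we take the quantities $a_k$ and $p_k$. Doerr and Goldberg [5] use $a_k$ to obtain tail bounds under linear drift. Kötzing and Witt [10, Theorem 2] apply Jensen's inequality to a convex drift to bound the expected value at a fixed time. Our contribution is the observation that Jensen's inequality, applied on the unfinished runs, lets the constant-drift proof handle the KL and PL cases directly. We are not aware of an earlier proof of this form.

**Scope limitation.** The paper [3] is a broad review. We treat its complexity theorems for the descent inequality and the fixed-step method. We do not revisit its oracle constructions, its rates at a fixed iteration, or its other algorithms.

**Organization and key results.** Section 2 lists the assumptions. Section 3 contains the new argument (Theorem 3.1) and the main theorem (Theorem 3.3). Section 4 deduces the deterministic bounds. No result from the references is used in the proofs.

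## 2 Assumptions

We minimize a function $\phi:\mathbb R^n\to\mathbb R$ from a fixed starting point $x_0$. The assumptions are those of [3].

**Assumption 2.1 (Lower bound).** The value $\phi^*=\inf\phi$ satisfies $\phi^*\ge\hat\phi$ for some $\hat\phi\in\mathbb R$.

**Assumption 2.2 (Smoothness).** The gradient $\nabla\phi$ exists everywhere and is Lipschitz continuous with constant $L_1>0$.

The next two conditions are used only where they are named. In both, $\mathcal S\subseteq\mathbb R^n$ is a set that almost surely contains the iterates generated before the target is reached.

**Assumption 2.3 (Linear KL condition).** For some $D>0$ and all $x\in\mathcal S$, we have $\phi(x)-\phi^*\le D\|\nabla\phi(x)\|$.

**Assumption 2.4 (PL condition).** For some $\mu>0$ and all $x\in\mathcal S$, we have $2\mu(\phi(x)-\phi^*)\le\|\nabla\phi(x)\|^2$.

**Notation and conventions.** The iterates $X_0=x_0,X_1,\dots$ are adapted to a filtration $(\mathcal F_k)$, and $\Delta_k=\phi(X_k)-\phi^*\ge0$. The target accuracy is $\epsilon>0$, and $K$ is the first index at which it is met, with $K=\infty$ if there is none. These are $\epsilon_\tau$ and $K_{\epsilon_\tau}$ in [3]. As in [3], the target is not met at $x_0$, and $a/0=\infty$ for $a>0$. We write $\mathbb E[Y;A]=\mathbb E[Y\mathbf 1_A]$.

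## 3 Stochastic Oracles

We first recall the oracle models. We then bound the expected complexity under an abstract descent inequality, and finally verify that inequality for the fixed-step method.

### 3.1 First-order oracle definitions

The three models of [3, Section 4.3] can be written in one form.

**Oracle S-1 (Stochastic First-Order Oracle).** At a point $x$, the oracle returns a random vector $g$ such that

$$
\mathbb E\|\bar g-\nabla\phi(x)\|^2\le\epsilon_g^2+\kappa_g^2\|\nabla\phi(x)\|^2,
\qquad
\mathbb E\|g-\bar g\|^2\le\sigma_c^2+\sigma_v^2\|\nabla\phi(x)\|^2. \tag{3.1}
$$

The four constants are nonnegative, and $\bar g$ depends on the model:

- **S-1.1:** $\bar g=g$, and $\sigma_c=\sigma_v=0$.
- **S-1.2:** $\bar g=\mathbb E[g]$.
- **S-1.3:** $g=g(x,\zeta_1,\zeta_2)$ with $\zeta_1,\zeta_2$ independent, and $\bar g=\mathbb E[g\mid\zeta_1]$.

In each model, $\bar g$ is a conditional expectation of $g$.

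### 3.2 Expected descent inequality and expected complexity

Suppose that, for constants $\alpha,\theta>0$ and $\omega,\nu\ge0$ and for all $k\ge0$,

$$
\mathbb E[\Delta_{k+1}\mid\mathcal F_k]\le\Delta_k-\alpha\theta\|\nabla\phi(X_k)\|^2+\alpha\omega+\alpha^2\nu. \tag{EDI}
$$

We consider three settings, each with a function $h$ on $[0,\infty)$.

| Setting | Extra assumption | $K$ is the first $k$ with | $h(t)$ |
|---|---|---|---|
| General | none | $\lVert\nabla\phi(X_k)\rVert\le\epsilon$ | $\epsilon^2$ |
| KL | 2.3 | $\Delta_k\le\epsilon$ | $\max\{t,\epsilon\}^2/D^2$ |
| PL | 2.4 | $\Delta_k\le\epsilon$ | $2\mu\max\{t,\epsilon\}$ |

In every row, $h$ is positive, nondecreasing and convex. The definition of $K$ and the extra assumption give

$$
\|\nabla\phi(X_k)\|^2\ge h(\Delta_k)\qquad\text{on }\{K>k\}. \tag{3.2}
$$

The following theorem contains Theorems 4.12, 4.13 and 4.14 of [3].

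**Theorem 3.1.** *Suppose that Assumption 2.1 and (EDI) hold, and fix one of the three settings. Let $\tau\in(0,1)$, put $c=\alpha\theta(1-\tau^2)$, and let $\epsilon$ be large enough that*

$$
\omega+\alpha\nu\le\tau^2\theta\,h(0). \tag{3.3}
$$

*Then*

$$
c\,\mathbb E[K]\le\int_0^{\Delta_0}\frac{dt}{h(t)}\le
\begin{cases}
\Delta_0/\epsilon^2&\text{(General)},\\[2pt]
2D^2/\epsilon&\text{(KL)},\\[2pt]
\bigl(1+\log(\Delta_0/\epsilon)\bigr)/(2\mu)&\text{(PL)}.
\end{cases}
$$

*Proof.* On $\{K>k\}$, inequalities (EDI), (3.2) and (3.3) give

$$
\mathbb E[\Delta_k-\Delta_{k+1}\mid\mathcal F_k]\ge\alpha\theta\bigl(h(\Delta_k)-\tau^2h(0)\bigr)\ge c\,h(\Delta_k). \tag{3.4}
$$

Let $p_k=\mathbb P(K>k)$ and $a_k=\mathbb E[\Delta_k;K>k]$. Every $\Delta_k$ is integrable by (EDI). If $p_k>0$, then

$$
a_k-a_{k+1}\ \ge\ \mathbb E[\Delta_k-\Delta_{k+1};K>k]\ \ge\ c\,\mathbb E[h(\Delta_k);K>k]\ \ge\ c\,p_k\,h(a_k/p_k)\ \ge\ c\,p_k\,h(a_k). \tag{3.5}
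$$

The four steps use, in order, $\Delta_{k+1}\ge0$, inequality (3.4), Jensen's inequality for $\mathbb P(\,\cdot\mid K>k)$, and $p_k\le1$. If $p_k=0$, both ends of (3.5) are zero. Thus $\Delta_0=a_0\ge a_1\ge\dots\ge0$. Since $1/h$ is nonincreasing,

$$
c\,\mathbb E[K]=\sum_{k\ge0}c\,p_k\ \le\ \sum_{k\ge0}\frac{a_k-a_{k+1}}{h(a_k)}\ \le\ \sum_{k\ge0}\int_{a_{k+1}}^{a_k}\frac{dt}{h(t)}\ \le\ \int_0^{\Delta_0}\frac{dt}{h(t)}. \tag{3.6}
$$

In the three settings the last integral equals $\Delta_0/\epsilon^2$, $D^2(2/\epsilon-1/\Delta_0)$ and $(1+\log(\Delta_0/\epsilon))/(2\mu)$, respectively. ∎

**Discussion.** The proofs of the variable drift theorem in [11, Theorem 3] and [12, Theorem 4] have three stages.

1. Introduce $G(t)=\int_0^t ds/h(s)$, and bound its change under any jump, whether downward, upward or past the target.
2. Show that the rescaled process $G(\Delta_k)$ has constant conditional drift.
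3. Apply a separately proved theorem for processes with constant drift.

The KL and PL proofs in [3] follow the same plan. Their piecewise functions are affine images of $G$, and their Wald-type inequality is the third stage.

Our argument is the proof of the third stage alone, with one use of Jensen's inequality and with a Riemann sum in place of a telescoping sum. There is no second process and no auxiliary theorem. Upward jumps need no treatment, because $(a_k)$ is monotone. The variable drift route is already short, so we save less over it than over [3]. It also allows nonconvex $h$, which none of the three settings needs.

The two arguments are not rearrangements of each other. Ours uses (3.4) only after averaging over $\{K>k\}$, and the second stage can fail under that weaker hypothesis. For example, take $\epsilon=1$, $h(t)=\max\{t,1\}$ and $c=1/10$. Let $\Delta_0=20$, let $\Delta_1$ be $2$ or $32$ with equal probability, and let $\Delta_2=15$ and $\Delta_3=0$. The means $20,17,15,0$ satisfy (3.5), so our proof applies. However, $\mathbb E[G(\Delta_k)]$ rises from $1+\log8$ at $k=1$ to $1+\log15$ at $k=2$.

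### 3.3 Analysis of the fixed-step algorithm

**Algorithm 1 (Fixed-step gradient method).** Choose a step size $\alpha>0$. For $k=0,1,2,\dots$, call the oracle at $X_k$ with fresh randomness to obtain $g_k$, and set $X_{k+1}=X_k-\alpha g_k$.

It remains to verify (EDI). The calculation is the usual one [1, 3], carried out once for all three oracles.

**Lemma 3.2.** *Suppose that Assumptions 2.1 and 2.2 hold and that $\alpha\le1/L_1$. Then Algorithm 1 with Oracle S-1 satisfies (EDI) with $\omega=\epsilon_g^2/2$, $\nu=L_1\sigma_c^2/2$ and any positive $\theta\le(1-\kappa_g^2-\alpha L_1\sigma_v^2)/2$.*

*Proof.* Condition on $\mathcal F_k$, and write $x=X_k$ and $g=g_k$. Since $\bar g$ is a conditional expectation of $g$, we have $\mathbb E g=\mathbb E\bar g$ and $\mathbb E\|g\|^2=\mathbb E\|\bar g\|^2+\mathbb E\|g-\bar g\|^2$. Smoothness and then $\alpha L_1\le1$ give

$$
\begin{aligned}
\mathbb E[\phi(x-\alpha g)]-\phi(x)
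&\le-\alpha\nabla\phi(x)^T\mathbb E\bar g+\frac{\alpha^2L_1}{2}\bigl(\mathbb E\|\bar g\|^2+\mathbb E\|g-\bar g\|^2\bigr)\\
&\le\frac\alpha2\bigl(\mathbb E\|\bar g-\nabla\phi(x)\|^2-\|\nabla\phi(x)\|^2\bigr)+\frac{\alpha^2L_1}{2}\,\mathbb E\|g-\bar g\|^2.
\end{aligned}
$$

Inserting (3.1) proves the lemma. ∎

We can now state the main theorem. The case $q=1$ is [3, Theorem 4.16]. The case $q=2$ is [3, Theorem 4.18] together with its extension to Oracle S-1.3.

**Theorem 3.3.** *Suppose that Assumptions 2.1 and 2.2 hold. Run Algorithm 1 with Oracle S-1, where $\kappa_g<1$, and with*

$$
\alpha\le\frac1{L_1}\min\Bigl\{1,\frac{1-\kappa_g^2}{2\sigma_v^2}\Bigr\}.
$$

*Let $q=1$ for Oracle S-1.1, and let $q=2$ for Oracles S-1.2 and S-1.3. For $\tau\in(0,1)$, put*

$$
r=\frac1\tau\sqrt{\frac{q\,(\epsilon_g^2+\alpha L_1\sigma_c^2)}{1-\kappa_g^2}}.
$$

1. *If $\epsilon\ge r$, then $K=\min\{k:\|\nabla\phi(X_k)\|\le\epsilon\}$ satisfies*
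$$
\mathbb E[K]\le\frac{2q\,(\phi(x_0)-\hat\phi)}{\alpha(1-\kappa_g^2)(1-\tau^2)\,\epsilon^2}.
$$

2. *If Assumption 2.3 holds and $\epsilon\ge Dr$, then $K=\min\{k:\phi(X_k)-\phi^*\le\epsilon\}$ satisfies*
$$
\mathbb E[K]\le\frac{4q\,D^2}{\alpha(1-\kappa_g^2)(1-\tau^2)\,\epsilon}.
$$

3. *If Assumption 2.4 holds and $\epsilon\ge r^2/(2\mu)$, then $K=\min\{k:\phi(X_k)-\phi^*\le\epsilon\}$ satisfies*
$$
\mathbb E[K]\le\frac{q}{\alpha\mu(1-\kappa_g^2)(1-\tau^2)}\Bigl(1+\log\frac{\phi(x_0)-\phi^*}{\epsilon}\Bigr).
$$

*Proof.* We have $\sigma_v=0$ if $q=1$, and $\alpha L_1\sigma_v^2\le(1-\kappa_g^2)/2$ if $q=2$. Hence Lemma 3.2 gives (EDI) with $\theta=(1-\kappa_g^2)/(2q)$. Condition (3.3) then reads $h(0)\ge r^2$, which is the stated condition on $\epsilon$ in each case. Apply Theorem 3.1, using $\Delta_0\le\phi(x_0)-\hat\phi$ in the first case. ∎

## 4 Deterministic Oracles

For a nonrandom sequence and $\nu=0$, (EDI) is the descent inequality of [3, Section 3.6]. The KL and PL bounds proved there are slightly smaller than their stochastic counterparts. We recover them by leaving out the final step, the one that crosses the target.

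**Corollary 4.1.** *Suppose that the hypotheses of Theorem 3.1 hold and that the iterates are not random. Then, in the General, KL and PL settings respectively,*

$$
K<\frac{\Delta_0}{c\,\epsilon^2},\qquad
K\le\Bigl\lceil\frac{D^2}{c\,\epsilon}\Bigr\rceil,\qquad
K\le\Bigl\lceil\frac{\log(\Delta_0/\epsilon)}{-\log(1-2\mu c)}\Bigr\rceil.
$$

*For the last two bounds, it is enough that the KL or PL inequality holds on the level set $\{x:\phi(x)\le\phi(x_0)\}$.*

*Proof.* If $k<K$ and $X_k$ lies in the level set, then (3.4) keeps $X_{k+1}$ in it. The last sentence follows by induction.

By Theorem 3.1, $K$ is finite. For $k<K$ we have $p_k=1$ and $a_k=\Delta_k$. The first bound is that of Theorem 3.1, and it is strict because (3.2) is strict in the General setting.

In the KL setting, the terms of (3.6) with $k\le K-2$ give

$$
c\,(K-1)\le\int_{\Delta_{K-1}}^{\Delta_0}\frac{D^2}{t^2}\,dt<\frac{D^2}{\epsilon}.
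$$

In the PL setting, $h(\Delta_0)>h(0)$, so (3.4) gives $0\le\Delta_1<(1-2\mu c)\Delta_0$ and hence $2\mu c<1$. Then (3.5) yields

$$
\epsilon<\Delta_{K-1}\le(1-2\mu c)^{K-1}\Delta_0.
$$

Solving these two inequalities for the integer $K$ completes the proof. ∎

This gives Theorems 3.5, 3.6 and 3.8 of [3]. Their Theorem 3.7 concerns a convex $\phi$ whose initial level set lies within distance $D$ of a minimizer $x^*$. On that set,

$$
\phi(x)-\phi^*\le\nabla\phi(x)^T(x-x^*)\le D\|\nabla\phi(x)\|,
$$

so the KL bound applies.

Finally, the deterministic Oracle D-1 of [3] is Oracle S-1.1 with nonrandom output. For $\kappa_g<1$ and $\alpha\le1/L_1$, Lemma 3.2 shows that Corollary 4.1 applies to Algorithm 1 with $c=\alpha(1-\kappa_g^2)(1-\tau^2)/2$. The accuracy thresholds are those of Theorem 3.3 with $q=1$. This proves the deterministic fixed-step theorem [3, Theorem 3.10].
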